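# THE LONGEST RUNS OF THE TRANSPORTATION ALGORITHM WITH SMALL COSTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $2\le m\le n$, and let $a_1,\dots,a_m$ and $b_1,\dots,b_n$ be positive numbers with equal sums. We consider two problems with the constraints

$$\sum_{j}x_{ij}=a_i,\qquad \sum_i x_{ij}=b_j,\qquad x_{ij}\ge 0. \tag{1.1}$$

PROBLEM C. Given costs $c_{ij}$, minimize $\sum c_{ij}x_{ij}$.

PROBLEM T. Given times $t_{ij}\ge0$, minimize $t(X)=\max\{t_{ij}\mid x_{ij}>0\}$.

Grabowski [3] reduces Problem T, through a lexicographic problem, to one Problem C. He solves the latter by the transportation algorithm, in which any cell of negative reduced cost may enter the basis. His costs can reach $2^{mn-2}$, and much of his paper is devoted to making them small. About the number of steps he asserts only that it is finite. We determine how much small costs can guarantee about this number.

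For an integer $W\ge1$, let $H(m,n,W)$ be the greatest number of non-degenerate steps in a run of the algorithm. The maximum is taken over all costs in $\{0,1,\dots,W\}$, all supplies and demands, all initial solutions and all admissible choices of entering and leaving cells. Logarithms are to base 2, and

$$N=m+n,\qquad \ell=\log(mW).$$

In Section 3 we prove that $H(m,n,W)\le(400\ell)^{(N+\ell)/2}$.

In Sections 4–6 we construct runs which nearly attain this bound. For large $m$, the mere minimization of the trace $\sum x_{ii}$ can take

$$\left(\frac{c\log m}{\log\log m}\right)^{N/2}$$

steps on a non-degenerate problem, where $c>0$ is an absolute constant. In particular,

$$H(n,n,1)=(\log n)^{(1+o(1))n}.$$

Thus the longest run with 0-1 costs is superexponential, but far shorter than the number $n^{2n-2}$ of basic sets. More generally, $H(m,n,W)=\ell^{(1/2+o(1))N}$ if $m\to\infty$ and $\ell=m^{o(1)}$. For large $m$ and every $W$, the logarithm of $H(m,n,W)$ has order $N\log\min(\ell,m)$.

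In Section 7 we treat Grabowski's complete method, including his initial solution. On $n\times n$ problems with four distinct times, its longest run also has $(\log n)^{(1+o(1))n}$ non-degenerate steps.

In all the lower bounds the entering cells are chosen by us. These bounds make no assertion about a prescribed rule, such as that of the most negative reduced cost.

We close this section with the earlier results known to us. Exponential runs of the simplex method are due to Klee and Minty [6] and, for networks, to Zadeh [11]. Orlin [8] found a polynomial network simplex method. Kitahara and Mizuno [5] bounded the number of non-degenerate steps of two particular rules by a polynomial in the size and the total integer supply.

The closest result is that of Pak [9], who found a monotone edge path of length $\Omega(n!)$ on the assignment polytope. Blanchard, De Loera and Louveaux [2] obtained long paths on related polytopes. Pak's costs are successive powers of one number, like the unreduced costs of [3]. For bounded costs and $m=n$, we know of no earlier superexponential lower bound, and of no upper bound $2^{o(n\log n)}$ valid for all rules.

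Our construction uses the ill-conditioned 0-1 matrices of Alon and Vu [1], which go back to Håstad [4]. The upper bound adapts two known ideas. One is the determinant estimate for the weights of a threshold function [7]. The other is the fixing of large variables, familiar from strongly polynomial algorithms since Tardos [10].

**2. Notation and properties of Problem C.** Rows and columns are called *lines*. We regard the cells as edges of the complete bipartite graph on the lines. A *basic set* $B$ is a spanning tree of this graph. The matrix $X_B=(x_e^B)$ satisfies the equations in (1.1) and vanishes outside $B$. If it is non-negative, it is a *basic solution*. The problem is *non-degenerate* if every basic solution is positive on its basic set.

Two cost matrices are *equivalent* if their difference has the form $(u_i+v_j)$. Their objective functions then differ by a constant. Let $C_B=(c_e^B)$ be the matrix equivalent to $C$ which vanishes on $B$. For $e\notin B$, the *reduced cost* $c_e^B$ is the alternating sum of the costs along the cycle in $B\cup\{e\}$. This cycle has at most $2m$ cells, so for costs in $\{0,\dots,W\}$ we have

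$$|c_e^B|\le mW. \tag{2.1}$$

A *step* starts from a basic solution $X_B$ and a cell $e$ with $c_e^B<0$. The greatest feasible amount $\theta\ge0$ is alternately added and subtracted along the cycle, beginning with addition at $e$. Then $e$ replaces in $B$ a cell at which subtraction has left the value zero. The step is *non-degenerate* if $\theta>0$. A *run* is any finite sequence of consecutive steps.

Remark 1. Suppose that $B'$ arises from $B$ by exchanging one cell, that $X_B$ and $X_{B'}$ are positive on their basic sets, and that $X_{B'}$ is cheaper. Then the passage from $B$ to $B'$ is a non-degenerate step. Indeed, $X_{B'}-X_B$ is a positive multiple of the alternating cycle of the new cell.

LEMMA 1. *Consider a step from $B$ to $B'$ with amount $\theta$, whose entering cell has reduced cost $-\rho$. There is a matrix $\chi$ with entries $0,\pm1$, vanishing on $B\cap B'$, such that*

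$$C_{B'}=C_B+\rho\chi,\qquad \sum_e\chi(e)x_e=\theta\quad\text{for every feasible }X.$$

Proof. Deleting the leaving cell splits $B$ into two components. Let $f$ be the indicator function of the lines in the component containing the row of that cell. Put $\chi(i,j)=f(\text{row }i)-f(\text{column }j)$.

Then $\chi$ equals 1 at the leaving cell and 0 on the rest of $B$. Its alternating sum along a cycle is zero, so it equals 1 at the entering cell. This gives the first formula. The sum in the second formula depends only on the supplies and demands, and for $X=X_B$ it equals $\theta$. ∎

**3. An upper bound for the number of steps.** We first show that large numbers can be replaced by moderate ones without decreasing any of their small signed sums.

LEMMA 2. *For $x\in\mathbb R^k$ and $\zeta>0$ there is $y\in\mathbb R^k$ such that $\|y\|_\infty\le k^{k/2}\zeta$ and*

$$\chi\cdot y\ge\min(\chi\cdot x,\zeta)\quad\text{for all }\chi\in\{0,\pm1\}^k\text{ with }\chi\cdot x\ge-\zeta. \tag{3.1}$$

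Proof. The polyhedron (3.1) contains $x$. Each unit vector or its negative occurs among the vectors $\chi$, so the polyhedron has a vertex $y$. This vertex solves a non-singular system with coefficients $0,\pm1$ and right-hand sides in $[-\zeta,\zeta]$. Cramer's rule and Hadamard's inequality give the bound. ∎

For the rest of this section the costs lie in $\{0,\dots,W\}$. Put

$$k=\lceil\ell\rceil,\qquad M=6mWk^{k/2+1},\qquad\lambda=14\sqrt k.$$

Since $mW\le2^k$ and $7k\le7^k$, we have

$$M+1\le\lambda^k. \tag{3.2}$$

Consider a run $B_0,\dots,B_U$ with amounts $\theta_1,\dots,\theta_U$, all of whose basic sets contain a given set $B^\circ$ of $N-1-r$ cells. The other $r$ cells of a basic set are called *free*. Let $\tau(B)$ be the sum of the free values of $X_B$ with the $k$ greatest omitted. If $r\le k$, then $\tau(B)=0$.

LEMMA 3. *If $\eta>0$ and $\tau(B)\le\eta$ for some basic set $B$ of the run, then*

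$$\sum_{u=1}^U\min(\theta_u,\eta)\le M\eta.$$

Proof. Let $\rho_u,\chi_u$ be given by Lemma 1 for the $u$-th step. The costs are integers, so $\rho_u\ge1$. By (2.1),

$$\Big|\sum_u\rho_u\chi_u(e)\Big|=|c_e^{B_U}-c_e^{B_0}|\le2mW\quad\text{for every }e. \tag{3.3}$$

Let $x'$ consist of the $\min(k,r)$ greatest free values of $X_B$, and $x''$ of the other free values. Let $\chi_u',\chi_u''$ be the corresponding parts of $\chi_u$. Since $\chi_u$ vanishes on $B^\circ$,

$$\theta_u=\chi_u'\cdot x'+\chi_u''\cdot x'',\qquad |\chi_u''\cdot x''|\le\eta.$$

In particular, $\chi_u'\cdot x'\ge-\eta$. Lemma 2, applied to $x'$ with $\zeta=2\eta$, gives a vector $y$ such that

$$\chi_u'\cdot y+\chi_u''\cdot x''\ge\min(\theta_u,\eta)\ge0.$$

Multiply by $\rho_u$ and sum over $u$. By (3.3),

$$\sum_u\min(\theta_u,\eta)\le2mW(\|y\|_1+\|x''\|_1)\le2mW(2k^{k/2+1}+1)\eta\le M\eta.\qquad∎$$

THEOREM 1. *For $2\le m\le n$ and $W\ge1$ we have $H(m,n,W)\le(400\ell)^{(N+\ell)/2}$.*

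Proof. We show by induction on $r$ that a run with $r$ free cells has at most $\lambda^{r+k}-1$ non-degenerate steps. For $r=0$ there are no steps.

Suppose first that $\tau(B)=0$ for some $B$ in the run. Letting $\eta\to0$ in Lemma 3, we see that at most $M$ steps are non-degenerate. By (3.2) this suffices.

Otherwise put $\eta=\min_u\tau(B_u)>0$, and divide the run into consecutive segments as follows. Let $x_1\ge\dots\ge x_r$ be the free values at the beginning of a segment. Since $\sum_{j\ge1}x_{k+j}\ge\eta$, there is $j\ge1$ with $x_{k+j}>2^{-j}\eta$. Choose such a $j$ and call it the *index* of the segment. The segment ends as soon as the sum of its amounts reaches $2^{-j}\eta$, or when the run ends.

A step changes each value by at most its amount. Hence the cells carrying $x_1,\dots,x_{k+j}$ remain positive, and therefore basic, before the last step of the segment. Without this step, the segment is a run with $r-k-j$ free cells. By induction, the whole segment has at most $\lambda^{r-j}\le2^{-j}\lambda^r$ non-degenerate steps.

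Every segment of index $j$, except possibly the last segment, contributes at least $2^{-j}\eta$ to the sum in Lemma 3. Thus the sum of $2^{-j}$ over all segments is at most $M+\frac12$. By (3.2), the number of non-degenerate steps is at most $(M+\frac12)\lambda^r\le\lambda^{r+k}-1$.

Finally take $r=N-1$, and use $k-1\le\ell$ and $\lambda^2=196k\le400\ell$. ∎

**4. Reducing a switching process to Problem C.** Consider $P$ *switches* with non-zero real *weights* $\beta_1,\dots,\beta_P$, and one more real number $\beta_0$. Switch $v$ is either *off* ($\sigma_v=0$) or *on* ($\sigma_v=1$). We assume that

$$z=\beta_0+\sum_{v=1}^P\beta_v\sigma_v$$

is non-zero for every $\sigma\in\{0,1\}^P$. A *state* consists of $\sigma$, integer *levels* $p_1,\dots,p_P$ and an integer $h$. A *process* is a finite sequence of operations of two kinds.

1. *Toggle $v$.* Change $\sigma_v$ and subtract $\operatorname{sgn}\beta_v$ from $p_v$.
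2. *Shift by $\delta$*, where $\delta$ is an integer with $\delta z>0$. Subtract $\delta$ from $h$ and from the level of every switch that is on.

Put $g_v=p_v-\sigma_vh$. This number changes only when $v$ is toggled. Each operation strictly decreases

$$E=\beta_0h+\sum_{v=1}^P\beta_vp_v=hz+\sum_{v=1}^P\beta_vg_v. \tag{4.1}$$

PROPOSITION 1. *Let $q,R$ be positive integers with $2q\le m$. Suppose that a process on $P=N-4q$ switches has $\Lambda$ operations and satisfies $|h|\le R$ and $|g_v|\le R$ throughout. In each of the following cases there is a non-degenerate $m\times n$ Problem C, with integer supplies and demands, which has a run of at least $\Lambda$ steps.*

(a) *If $q=2R+1$, the objective can be taken to be $\sum_{i=1}^m x_{ii}$, with minimum value 0.*

(b) *If each of $h,g_1,\dots,g_P$ takes at most $q$ values, the costs can be taken in $\{0,\dots,2R\}$.*

Proof. Choose disjoint sets of lines $F_0,F_1$, called *frames*, each with $q$ rows and $q$ columns. Identify the remaining $P$ lines with the switches. A cell joining the two frames is a *link*. Its *direction* is from the frame of its row to the frame of its column.

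*Costs.* We choose a spanning tree of each frame and a matrix $C'$, equivalent to the cost matrix, with the following properties:

- $C'$ vanishes on both trees.
- For each frame, every value of $g_v\operatorname{sgn}\beta_v$ occurs in $C'$ on a cell joining $v$ to that frame.
- Every value of $h$ occurs on a link from $F_1$ to $F_0$, and its negative occurs on a link from $F_0$ to $F_1$.

In case (b) there are enough cells to prescribe these entries directly. Set the other entries of $C'$ to zero, and obtain $C$ by adding $R$ to all entries.

In case (a), label the rows of each frame by $-R,\dots,R$, and likewise its columns. Its tree consists of the cells with labels $(i,i)$ and $(i,i-1)$. In each frame give cost 1 to the cells $(i,i-1)$ and to the cell $(-R,R)$. Also match the row switches with distinct column switches, and give these cells cost 1. All other costs are 0. After a permutation of columns the objective is the trace.

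Let $\varphi$ be the label on frame lines and 0 on switches. Define $C'$ by subtracting from each cost the value of $\varphi$ on its row and adding the value on its column. Then $C'$ vanishes on the trees. It takes all integer values in $[-R,R]$ between any switch and either frame, and also on the links of either direction.

In both cases we fix one cell for each of the requirements above.

*Supplies and demands.* Switch $v$ has supply or demand $|\beta_v|$. A row with $\beta_v>0$, or a column with $\beta_v<0$, is *assigned* to $F_0$ when off and to $F_1$ when on. The other switches are assigned in the opposite way. In every case, turning $v$ on adds $\beta_v$ to the excess of supply over demand in $F_1$ together with its switches.

For the frame lines, start with the line sums of the matrix which has a large number $G$ in each tree cell and zeros elsewhere. Alter one supply in each frame so that, with all switches off, the excesses of $F_1$ and $F_0$ with their switches are $\beta_0$ and $-\beta_0$. In an arbitrary state these excesses are then $z$ and $-z$. The alterations do not depend on $G$.

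*Basic solutions.* To a state we attach the basic set consisting of:

- the two trees;
- for each $v$, the cell of $C'$-cost $g_v\operatorname{sgn}\beta_v$ joining $v$ to its assigned frame;
- the link of $C'$-cost $h\operatorname{sgn}z$ which leaves the side with positive excess.

The cell of $v$ carries $|\beta_v|$, and the link carries $|z|$. Each tree value differs from $G$ by an amount independent of $G$. For large $G$ all these values are therefore positive. By (4.1), the $C'$-cost of this solution is $E$.

*Steps.* A shift exchanges only the link. A toggle which preserves the sign of $z$ exchanges only the cell of the switch. By Remark 1, both are steps.

Suppose that toggling $v$ changes $z$ into $z'$ of the opposite sign, and $E$ into $E'$. Choose $0<\mu<1$ with $(1-\mu)z+\mu z'=0$. Insert the basic set which has no link and contains both the old and the new cell of $v$. These cells carry $(1-\mu)|\beta_v|$ and $\mu|\beta_v|$, and the tree values are again positive for large $G$. Since $h$ is unchanged, (4.1) shows that the inserted solution costs $(1-\mu)E+\mu E'$. By Remark 1, the toggle gives two steps.

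*The minimum in case* (a). As $G\to\infty$, each supply and demand is at most $2G+O(1)$, whereas the total supply is $(4q-2)G+O(1)$. Thus $a_i+b_i$ is less than the total supply for every $i\le m$. Any two rows together reach all columns by cells of cost 0. Hence Hall's condition for supplies and demands gives a solution of cost 0.

Finally, perturb the supplies and demands slightly to rational numbers which have equal totals and define a non-degenerate problem. This preserves the finitely many strict inequalities used above. Multiplication by a common denominator completes the proof. ∎

**5. Construction of a long process.** We shall arrange the switches in groups. Each group can make long shifts in both directions and yet return almost to its initial levels. During these shifts it carries the next, much lighter, group back, and so allows that group to repeat its own motion many times.

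A *gear of order $k$* is a pair $(A,\delta)$, where $A$ is a non-singular 0-1 matrix of order $k$ and $\delta$ is an integer row vector with $\sum_j\delta_j\le0$. Define

$$\text{reach}=\min\big(\max_j\delta_j,\ \max_j(-\delta_j)\big),\qquad \text{slip}=\|\delta A\|_\infty+2k.$$

We use the following theorem of Alon and Vu [1]: *the greatest absolute value of an entry in the inverse of a non-singular 0-1 matrix of order $k$ is at least $k^{k/2}2^{-(2+o(1))k}$ as $k\to\infty$.*

LEMMA 4. *Let $k$ be sufficiently large and $D=\lceil k^{k/2}5^{-k}\rceil$. There is a gear of order $k$ with reach at least $D$, slip at most $3k$ and $\|\delta\|_1\le2k^2D$.*

Proof. Choose $A$ such that some row $y$ of $A^{-1}$ has $\|y\|_\infty\ge k(D+1)$. The vector $yA$ is a unit vector. Scale $y$ down until $\|y\|_\infty=k(D+1)$, and round its entries to the nearest integers. The resulting vector $\delta$ satisfies

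$$\|\delta\|_\infty=k(D+1),\qquad\|\delta A\|_\infty\le1+k/2\le k.$$

Take $j$ with $|\delta_j|=k(D+1)$, and a column in which row $j$ of $A$ has a 1. The other terms in this component of $\delta A$ have a sum of the opposite sign and of absolute value at least $kD$. One of them therefore has that sign and absolute value at least $D$. So the reach is at least $D$. Replacing $\delta$ by $-\delta$ if necessary, we get $\sum_j\delta_j\le0$. ∎

PROPOSITION 2. *Let $k$ be sufficiently large, $1\le s\le k$ and $P\ge3k$. Put $\kappa=k+2s-2$. There is a process on $P$ switches with at least*

$$\big(\sqrt k/24\big)^{(P-3k)k/\kappa} \tag{5.1}$$

*operations, in which each of $h,g_1,\dots,g_P$ has absolute value at most $k^{k/2}$ and takes at most $5k\cdot k^{k/(2s)}$ values.*

Proof. Take $D$ from Lemma 4, and put

$$Q=\Big\lfloor\tfrac12\big(D/(3k)\big)^{1/s}\Big\rfloor,\qquad d_j=3k(2Q)^j\quad(j=0,\dots,s).$$

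For large $k$ we have $D/(3k)\ge(\sqrt k/6)^k\ge4^k$. Consequently,

$$2\le Q\le k^{k/(2s)},\qquad Q^s\ge(\sqrt k/24)^k,\qquad Q(d_j+4)+4\le d_{j+1}\le D\quad(j<s). \tag{5.2}$$

*The gears.* The identity matrix of order 2 with $\delta=(d_j,-d_j)$ is a gear of reach $d_j$ and slip $d_j+4$. A *period* consists of the gear of Lemma 4 followed by these small gears for $j=s-1,\dots,1$. The orders in a period add up to $\kappa$.

Arrange $\lfloor P/\kappa\rfloor$ periods in succession, and number the gears $1,\dots,L$, where $L=s\lfloor P/\kappa\rfloor$. By (5.2), $Q$ times any slip is at most $D$, and

$$\text{reach of gear }i\ \ge\ Q\cdot(\text{slip of gear }i+1)+4. \tag{5.3}$$

Give each gear its own switches, one for each column of its matrix. Each row of the matrix then describes a set of these switches. Any switches left over have weight 1 and stay off.

*The weights.* For each gear in a period, choose a vector $\beta$ without zero entries such that $\delta_j(A\beta)_j>0$ whenever $\delta_j\ne0$. This is possible because $A$ is non-singular and the conditions are open. Use the same choices in all periods.

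Now, proceeding from the last gear to the first, multiply each vector by a large positive number. Choose it so that, whenever $\delta_j\neq0$, the number $|(A\beta)_j|$ exceeds 1 plus the sum of the absolute weights of the next gear, if any. Choose $\beta_0\in(0,1)$ so that $z$ never vanishes. We obtain the following property.

$(*)$ Suppose that $\delta_j\ne0$, and that the switches which are on are those of row $j$ of a gear together with any switches of the next gear. Then $z$ has the sign of $\delta_j$.

*A turn.* The following procedure begins and ends with $h=0$ and all switches off.

PROCEDURE 1 (a turn of gear $i$).

1. For each $j$ with $\delta_j\ne0$ in succession, turn on the switches of row $j$, shift by $\delta_j$, and turn these switches off.
2. Now $h=-\sum_j\delta_j\ge0$. If $h>0$, shift by $h$.

The shifts in 1 are allowed by $(*)$, and the shift in 2 is allowed since $z=\beta_0>0$. The turn adds a fixed vector $\xi^i$ to the levels of gear $i$. This vector is $-\delta A$ plus the effect of the toggles, so $\|\xi^i\|_\infty$ is at most the slip.

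For $i<L$ we supplement the turn so that it also adds $-Q\xi^{i+1}$ to the levels of gear $i+1$. By (5.3), for each switch $v$ of gear $i+1$ there are integers $\alpha_v^+,\alpha_v^-$, between 0 and the reach of gear $i$, such that

$$\alpha_v^--\alpha_v^+-4\operatorname{sgn}\beta_v=-Q\xi_v^{i+1}.$$

Choose them identically in all periods.

Immediately before a shift by $\max_j\delta_j$, turn on all switches of gear $i+1$. Perform this shift in parts, and turn $v$ off when the amount shifted reaches $\alpha_v^+$. Treat a shift by $\min_j\delta_j$ in the same way, turning $v$ off when the amount shifted reaches $-\alpha_v^-$. All partial shifts are allowed by $(*)$. Each $v$ is toggled four times, so its level changes as required. From now on a turn includes this supplement.

*The process.* Let $\Pi_{L+1}$ be empty. Let $\Pi_i$ consist of $Q$ repetitions of the following: a turn of gear $i$, then $\Pi_{i+1}$. Downward induction shows that $\Pi_i$ adds $Q\xi^i$ to the levels of gear $i$ and restores all other levels. We perform $\Pi_1$, starting with $h=0$, all levels zero and all switches off. It contains $Q^L$ turns of the last gear, and (5.1) follows from (5.2).

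*The size of the values.* At the beginning of a turn of gear $i$, its levels are $\nu\xi^i$ with $|\nu|\le Q$, and the levels of gear $i+1$ are zero. During the turn these levels change by at most $2k^2D+2k$, and no other level changes. Hence, for large $k$,

$$|h|\le2k^2D,\qquad |p_v|\le D+2k^2D+2k,\qquad |g_v|\le5k^2D\le k^{k/2}.$$

*The number of values.* Let $v$ belong to gear $i>1$. In a turn of gear $i-1$ followed by $\Pi_i$, it is toggled at most $4+2kQ$ times. This sequence always starts with $p_v=h=0$ and always gives the same values of $g_v$. The switch is toggled nowhere else. So $g_v$ takes at most $2kQ+5\le5kQ$ values. The same bound holds for the first gear, which turns only $Q$ times.

In one turn, the number of non-zero values of $h$ is at most the order of the gear plus twice the order of the next gear. These values repeat from turn to turn and from period to period, and the last gear produces no additional ones. Thus $h$ takes at most $3\kappa+1\le10k\le5kQ$ values. It remains to use $Q\le k^{k/(2s)}$. ∎

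**6. Lower bounds for Problem C.** We now combine Propositions 1 and 2.

THEOREM 2. *There are absolute constants $c>0$ and $m_0$ with the following property. For all $n\ge m\ge m_0$ there is a non-degenerate Problem C with integer supplies and demands, objective $\sum_{i=1}^m x_{ii}$ and minimum value 0, which has a run of at least*

$$\left(\frac{c\log m}{\log\log m}\right)^{N/2}$$

*steps.*

Proof. Take

$$k=\lfloor\log m/\log\log m\rfloor,\qquad s=1,\qquad R=\lfloor\sqrt m\rfloor,\qquad q=2R+1.$$

Then $k^{k/2}\le\sqrt m$ and $\kappa=k$. Propositions 2 and 1(a) give a run of at least $(\sqrt k/24)^{N-4q-3k}$ steps. Since $(4q+3k)\log k=o(m)$, this is at least $(\sqrt k/25)^N$ for large $m$. ∎

THEOREM 3. (a) *If $m\to\infty$ and $\ell=m^{o(1)}$, then, uniformly in $n\ge m$,*

$$H(m,n,W)=\ell^{(1/2+o(1))N}.$$

(b) *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $m$, all $n\ge m$ and all $W\ge1$,*

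$$\min(\ell,m)^{c_1N}\le H(m,n,W)\le\min(\ell,m)^{c_2N}.$$

Proof. If $\ell\le m$, the upper bounds follow from Theorem 1, since $\ell\ge\log m\to\infty$. If $\ell>m$, we bound the number of non-degenerate steps by the number of basic sets, which is $m^{n-1}n^{m-1}\le(2m)^N$.

If $W\le m$, then $\ell\le2\log m$, and the lower bounds follow from Theorem 2. Let $W>m$, so that $\ell/2\le\log W\le\ell$. Put

$$k=\left\lfloor\min\Big(\frac{\log W}{\log\log W},\,m^{1/3}\Big)\right\rfloor,\qquad \varepsilon=\frac{\log k}{\log m},\qquad s=\lceil\varepsilon k\rceil,\qquad q=\lfloor5m^{5/6}\rfloor.$$

Then $k\to\infty$ with $m$, and

$$2k^{k/2}\le k^k\le W,\qquad k^{k/(2s)}\le\sqrt m,\qquad\kappa\le(1+2\varepsilon)k.$$

Propositions 2 and 1(b), with $R=\lfloor k^{k/2}\rfloor$, give

$$H(m,n,W)\ge\big(\sqrt k/24\big)^{(1-o(1))N/(1+2\varepsilon)}.$$

In case (a) we have $k=\ell^{1-o(1)}$ and $\varepsilon=o(1)$. In general, $\varepsilon\le1/3$ and $k\ge\min(\ell,m)^{1/4}$ for large $m$, which proves (b). ∎

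**7. An example for Problem T.** So far the initial solution was at our disposal. The method of [3, Procedure 4] prescribes it. We recall this method, writing $t^*$ for the minimum time.

1. Compute a certain lower bound $t'$, and raise all smaller times to $t'$. We need only the fact that $0\le t'\le t^*$.
2. Construct $X_0$ greedily. Give each remaining line a vector: its remaining times in non-decreasing order, padded to a common length by repeating the last, then its remaining supply or demand, then its index. Select the line with the lexicographically greatest vector. In it, select a cell of least time, breaking ties in favour of the crossing line with the greatest vector. Ship as much as possible, delete an exhausted line, and repeat. Put $t''=t(X_0)$.
3. Number the distinct times in $[t',t'']$ as classes $0,1,\dots$ in increasing order, and put all greater times into one last class. If class $j$ has $n_j$ cells, the costs of the classes are $w_0=0$, $w_1=1$ and $w_{j+1}=(n_j+1)w_j$ for $j\ge1$.
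4. Apply the transportation algorithm, starting from $X_0$.

THEOREM 4. *Let $n\to\infty$ and $4\le K=(\log n)^{o(1)}$. Over all $n\times n$ Problems T with at most $K$ distinct times, and all admissible choices in stage 4, the greatest number of non-degenerate steps of this method is*

$$(\log n)^{(1+o(1))n}.$$

*The lower bound holds for problems with times $0,1,2,3$ in which $t'=t^*$ and all resulting costs are less than $6n^2$.*

Proof. The costs are at most $(n^2+1)^K$. So Theorem 1, with $\ell=(\log n)^{1+o(1)}$, gives the upper bound.

For the lower bound, place the problem of Theorem 2 of order $n-3$ in rows and columns $4,\dots,n$. Call these lines *inner*, and let $S$ be their total supply. Complete the problem as follows. Here $I$ is the identity matrix, and each bold entry stands for a block of twos.

$$\begin{array}{c|cccc|c}
 &1&2&3&\text{inner}&\text{supply}\\ \hline
1&3&0&0&\mathbf 2&6S\\
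2&0&3&0&\mathbf 2&10S\\
3&0&0&3&\mathbf 2&2S\\
\text{inner}&\mathbf 2&\mathbf 2&\mathbf 2&I&a_i\\ \hline
\text{demand}&6S&4S&8S&b_j&
\end{array}$$

The inner problem has a solution of time 0. So does the leading $3\times3$ block, namely

$$x_{12}=4S,\quad x_{13}=2S,\quad x_{21}=4S,\quad x_{23}=6S,\quad x_{31}=2S.$$

Hence $t'=t^*=0$.

In stage 2, the six outer lines have the same sorted times, and fewer zeros than any inner line. Row 2 has the greatest supply or demand among them, and it selects column 3. Thus $x_{23}=8S$, and column 3 is deleted. Now only rows 1 and 2 have a single zero, and row 1 has the greater supply. Thus $x_{12}=4S$, and column 2 is deleted.

As long as an inner column remains, row 1 is the only line whose least time is 2, and every other line has a smaller least time. Its remaining supply is $2S$, so it fills all inner columns. Then only column 1 is left. The other basic values of $X_0$ are therefore

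$$x_{11}=S,\qquad x_{21}=x_{31}=2S,\qquad x_{1j}=b_j,\quad x_{i1}=a_i\quad(i,j\ge4).$$

We obtain $t''=3$ and the costs $0$, $1$, $w_2=n-2$ and $w_3=(6n-17)(n-2)<6n^2$.

In stage 4, first introduce the cell $(1,3)$. Its reduced cost is $-w_3$, the cell $(1,1)$ leaves, and $x_{23}$ becomes $7S$.

Let $B$ be the initial basic set of the long inner run. Introduce its cells one by one, each time taking a pendant cell $(i,j)$ of the tree formed by the cells not yet introduced. We maintain the following property: each line of that tree still has its basic cell in row 1 or column 1, and this cell carries the sum of the values of $X_B$ not yet introduced in that line.

The cycle of $(i,j)$ is then

$$(i,j)^+,\ (1,j)^-,\ (1,3)^+,\ (2,3)^-,\ (2,1)^+,\ (i,1)^-.$$

Its cost is $c_{ij}-2w_2<0$. The amount is $x_{ij}^B$, since $x_{23}$ never falls below $6S$. The cell joining the pendant line to row 1 or column 1 leaves, and the property is preserved. In the last of these steps both lines are pendant, and we remove either cell.

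The basic set now contains $B$, with the values $X_B$. The cycle of any inner cell is therefore inner, and the inner costs are those of Theorem 2. The whole run of that theorem can follow. ∎

**8. Some remarks.** Theorem 1 extends to linear programmes in standard form with a totally unimodular matrix of full row rank $d\ge1$ and integer costs of absolute value at most $W$. The pivot row of the simplex tableau serves as $\chi$ in Lemma 1. Each variable changes by at most $\theta$ in a step, and reduced costs are at most $(d+1)W$ in absolute value. Nothing else was used in Section 3. The same bound thus holds for every pivot rule, with $N=d+1$ and $\ell=\log((d+1)W)$, whatever the number of variables.

The lower bounds are asymptotic, and our constant $m_0$ is very large. The examples also need large supplies. This is unavoidable, since with 0-1 costs and integer data the number of non-degenerate steps cannot exceed the total supply.

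Two gaps remain. For 0-1 costs, Theorems 1 and 2 place $H(m,n,1)^{2/N}$ between constant multiples of $\log m/\log\log m$ and $\log m$. When $\ell$ is a fixed power of $m$, Theorem 3 determines $\log H(m,n,W)$ only up to a constant factor.

**References**

[1] N. Alon and V. H. Vu, *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, J. Combin. Theory Ser. A 79 (1997), p. 133–160.

[2] M. Blanchard, J. A. De Loera and Q. Louveaux, *On the length of monotone paths in polyhedra*, SIAM J. Discrete Math. 35 (2021); arXiv:2001.09575.

[3] W. Grabowski, *Lexicographic and time minimization in the transportation problem*, Zastosow. Matem. 15 (1976), no. 2.

[4] J. Håstad, *On the size of weights for threshold gates*, SIAM J. Discrete Math. 7 (1994), p. 484–492.

[5] T. Kitahara and S. Mizuno, *A bound for the number of different basic solutions generated by the simplex method*, Math. Programming 137 (2013), p. 579–586.

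[6] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in: Inequalities III, Academic Press, New York 1972, p. 159–175.

[7] S. Muroga, I. Toda and S. Takasu, *Theory of majority decision elements*, J. Franklin Inst. 271 (1961), p. 376–418.

[8] J. B. Orlin, *A polynomial time primal network simplex algorithm for minimum cost flows*, Math. Programming 78 (1997), p. 109–129.

[9] I. Pak, *Four questions on Birkhoff polytope*, Ann. Combin. 4 (2000), p. 83–90.

[10] É. Tardos, *A strongly polynomial minimum cost circulation algorithm*, Combinatorica 5 (1985), p. 247–255.

[11] N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Math. Programming 5 (1973), p. 255–266.

**SUMMARY**

We estimate the longest run of the transportation algorithm, with arbitrary choice of improving cells, in terms of the size of the integer costs. For $n\times n$ problems with 0-1 costs, the greatest number of non-degenerate steps is $(\log n)^{(1+o(1))n}$. The lower bound holds already for minimization of the trace. The same estimate holds for Grabowski's method for the time transportation problem, started from its prescribed initial solution, on problems with four distinct times.
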